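# Two stable persistence diagrams determine every finite metric tree up to scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** The persistence diagram of the *normalized centrality* is a topological signature of a metric tree. It has one point per leaf and can be estimated from a graph approximation, but it does not record which branch is attached to which. We ask how many signatures of this kind it takes to determine the tree, and show that the answer is two. We construct a second centrality function from random weights that are drawn once. With probability one, the two diagrams determine *all* finite metric trees up to scale, with no genericity assumption and no bound on the number of leaves. Both diagrams are Lipschitz stable under graph approximation. Conversely, no stable signature with one point per leaf distinguishes all trees with at most eleven leaves. More generally, the least number of real coordinates in a continuous invariant that determines trees with at most $n$ leaves up to scale is $4n-O(\sqrt n)$. Our pair of diagrams thus has asymptotically optimal size.

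*Keywords:* Topological data analysis, Persistent homology, Metric trees, Merge trees, Complete invariants, Stiefel–Whitney classes

## 1. Introduction

A topological signature is useful for comparing data if similar shapes have similar signatures and different shapes have different ones. The first property, *stability*, is well understood for persistence diagrams. The second, *completeness*, usually fails.

For metric trees, Vandaele, Rieck, Saeys and De Bie [20] proposed the 0-dimensional diagram of the normalized centrality. Its births occur at the leaves, and its deaths at the multifurcations and the center. They proved that it can be estimated from any graph with small metric distortion and short edges, and used it to chart cell trajectory data sets. However, moving a short twig from one branch to another, at the same distance from the center, leaves the diagram unchanged. The merge tree retains this information, but is harder to compare [20, Remark 2.1].

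We therefore ask whether the loss can be repaired by further signatures of the same kind. *How many stable centrality functions are needed before their diagrams determine every metric tree?* It is not clear in advance that any finite number will do. In fact, even infinitely many fail if, like the eccentricity, they only inspect a bounded number of points at a time (Remark 3.1).

### 1.1. Contributions

- We define a randomized centrality function on trees and graphs, and prove an explicit stability bound for its diagram through graph approximations (Theorem 2.1).
- We show that, almost surely, this function and the normalized centrality together determine every finite metric tree up to scale. Any stable centrality can serve as the second function after an arbitrarily small random perturbation (Theorem 2.2).
- We prove an inverse bound with constant 8. It holds when the signatures are closer than a threshold that depends on one of the two trees (Theorem 2.3).
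- We show that one stable centrality never suffices, and that the size of our signature is optimal up to a factor $1+O(n^{-1/2})$ among continuous complete invariants (Theorem 3.1 and Corollary 3.1).

### 1.2. Background on centralities and merge trees

A *metric tree* $X$ is the path metric space of a finite tree with positive edge lengths and at least one edge. Its *center* $o$ is the common midpoint of its longest paths. Its *nodes* are its leaves, its multifurcations and its center. A *graph* $G$ is finite, connected and positively weighted, with the shortest path metric on its vertices and largest edge weight $w_{\max}$.

For a tree or graph $Z$, the *eccentricity* is $\mathcal E_Z:=\max_{z}d_Z(\cdot,z)$. If it is not constant, the *normalized centrality* is
$$\mathscr C_Z:=\frac{\mathcal E_Z^{\max}-\mathcal E_Z}{\mathcal E_Z^{\max}-\mathcal E_Z^{\min}}.$$
This function ignores scale, so we work with the set $\mathcal T$ of isometry classes of metric trees of radius 1. Those with at most $n$ leaves form $\mathcal T_n$. For $X\in\mathcal T$ we have $\mathscr C_X=2-\mathcal E_X=1-d_X(\cdot,o)$, and we call this the *height*. If $x\vee y$ is the highest point on the path from $x$ to $y$, then
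$$d_X(x,y)=2\mathscr C_X(x\vee y)-\mathscr C_X(x)-\mathscr C_X(y).\tag{1}$$

An *$\epsilon$-correspondence* between two metric spaces is a relation that projects onto both and changes distances by at most $\epsilon$. As in [20], $d_{\rm GH}$ is the infimum of such $\epsilon$, which is twice the usual Gromov–Hausdorff distance.

**Definition 1.1.** A *stable function* $f$ assigns to each metric tree $X$ of radius 1 a function $f_X:X\to\mathbb R$, such that for some constant $\lambda$ we have $|f_X(x)-f_Y(y)|\le\lambda\epsilon$ whenever $(x,y)$ belongs to an $\epsilon$-correspondence between $X$ and $Y$. It is a *stable centrality* if each $f_X$ strictly increases along every path from a leaf to the center.

The normalized centrality is an example with $\lambda=1$. Adding one pair to the identity correspondence shows that each $f_X$ is $\lambda$-Lipschitz.

We write $\mathrm{Dgm}(f)$ for the 0-dimensional diagram of the sublevel filtration of $f$, using induced subgraphs in the case of a graph, and $d_{\rm b}$ for the bottleneck distance. The *points* of a diagram are its off-diagonal points, counted with multiplicity. Exactly one of them has infinite death time. The diagram of a centrality has one point per leaf, and its finite coordinates are exactly the values taken at the nodes.

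**Definition 1.2.** The *merge tree* $T$ of $f$ consists of the sets $T(t)$ of components of $\{f\le t\}$, with the structure maps $T(t)\to T(t')$ for $t\le t'$. Two merge trees are *$\delta$-interleaved* if there are maps $T(t)\to T'(t+\delta)$ and $T'(t)\to T(t+\delta)$ that commute with the structure maps and whose composites are structure maps. The infimum of such $\delta$ is $d_{\rm I}(T,T')$.

The bottleneck distance between two diagrams is at most the interleaving distance between their merge trees [16].

We write $T_Z$ for the merge tree of $\mathscr C_Z$. It is described by numbers $0=c_0<\dots<c_r\le1$ and a sequence $A=(A_0\to\dots\to A_r)$ of nonempty finite sets ending in a singleton. The set at time $t$ is empty for $t<0$, and otherwise equals $A_j$ for the largest $j$ with $c_j\le t$. We call any such object a *unit merge tree*, and denote it by $T[A,c]$. The maps of $A$ provide interleavings, so that
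$$d_{\rm I}(T[A,c],T[A,c'])\le\|c-c'\|_\infty .\tag{2}$$
We may always arrange that no map of $A$ is bijective. The $c_j$ are then the *critical values*, i.e., the finite coordinates of the diagram.

For $X\in\mathcal T$ and $0\le t\le1$, each component of $\{\mathscr C_X\le t\}$ contains exactly one point of height $t$. Hence $c_r=1$, and $X$ is recovered from $T_X=T[A,c]$ by gluing the segments $A_j\times[c_j,c_{j+1}]$, $j<r$. We write $X=X[A,c]$. In particular, $T_X\cong T_Y$ if and only if $X$ and $Y$ are isometric. Moving $c_1,\dots,c_{r-1}$ gives other trees in $\mathcal T$ with the same nodes. By (1), the natural homeomorphism $X[A,c]\to X[A,c']$ is a $4\|c-c'\|_\infty$-correspondence.

### 1.3. Related work

We are not aware of an earlier complete invariant of metric trees that consists of a bounded number of stable diagrams. The closest results are the following.

*Fibers of the persistence map.* Curry [8] counted the merge trees with a given generic diagram. Carrière and Oudot [5] showed that diagrams distinguish a Reeb graph from all sufficiently close ones, with a linear bound. Theorem 2.3 is a bound of this type, but it only assumes that the *signatures* are close. Comparing the trees directly is difficult: their Gromov–Hausdorff distance is NP-hard to approximate within a factor below 3 [1].

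*Topological transforms.* Dey et al. [10] represent a metric graph by a continuum of diagrams, one for the distance to each base point. Oudot and Solomon [18] proved that this transform is locally and generically injective, but not injective on all metric graphs. For shapes embedded in Euclidean space, Curry et al. [9] give finite bounds on the number of diagrams needed, which depend on geometric restrictions on the shapes. Our result only concerns trees, but it uses two diagrams and has no exceptions.

*Mergegrams.* Elkin and Kurlin [13] introduced a stable diagram for single-linkage dendrograms that refines 0-dimensional persistence. It determines dendrograms in general position [12].

*Generic embeddings.* Our use of random weights follows Sauer et al. [19], where slightly more than twice as many measurements as dimensions give an injective map. Dym and Gortler [11] prove such results for semialgebraic group actions. Barański et al. [3] show that half as many measurements suffice for almost every input. In our setting, the measurements must be the unordered critical values of one monotone function, which has to work for all numbers of leaves with a single stability constant.

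*Obstructions to embeddings.* The use of dual Stiefel–Whitney classes as obstructions is classical [15], and Chisholm [7] applied it to configuration spaces. The polynomials $V_k$ in Section 3 are Mùi's invariants [17]. Our contribution there is to find suitable vector bundles inside the space of metric trees.

## 2. Completing the signature through a second centrality

Let $H_{a,b}$ consist of an edge of length 1, with $a$ pendant edges of length $1/2$ at one end and $b$ at the other. Its normalized centrality diagram consists of $(0,\infty)$, $(0,1)$, and $a+b-2$ copies of $(0,1/2)$. Thus $H_{2,4}$ and $H_{3,3}$ have the same signature.

Our second function runs through the same sublevel sets as the first, at a speed that depends on the tree. Two trees with the same first diagram share their critical values $0=c_0<\dots<c_r=1$, so such pairs come in families with $r-1$ parameters. Equality of the second diagrams imposes $r+1$ equations, which a random speed should not satisfy.

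The main task is to let the speed depend stably on the tree, even when arbitrarily many short branches are added. Section 2.1 provides the quantities we use for this. We prove stability in Section 2.2, and completeness in Section 2.3.

### 2.1. Lifetimes of forests

For an integer $m\ge1$, an *$m$-forest* $F$ is a sequence $F_0\to\dots\to F_{2m}$ of finite sets, considered up to isomorphism. Its *size* is $|F|:=\sum_i|F_i|$.

**Definition 2.1.** Let $T$ be a unit merge tree and $s\ge0$. The *snapshot* $S_m(T,s)$ is the $m$-forest with sets
$$S_m(T,s)_i:=\operatorname{im}\big(T(i/m-s)\to T(i/m+s)\big)$$
and the maps induced by $T$. The *lifetime* $a_F(T)$ of an $m$-forest $F$ is the length of
$$J_F(T):=\{s\in[0,1/m]:S_m(T,s)\cong F\}.$$

Taking these images is the usual smoothing of persistence modules [6], and their cardinalities define persistence landscapes [4]. Snapshots also retain the maps between them. For $s\le1/m$ the last set is a singleton, so the empty forest has lifetime zero.

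**Lemma 2.1.** *Let $T$ and $T'$ be unit merge trees.*

1. *Each $J_F(T)$ is an interval. For given $m$ and $k$, it is nonempty for at most one $m$-forest of size $k$.*
2. *$|a_F(T)-a_F(T')|\le2d_{\rm I}(T,T')$.*
3. *If $T\not\cong T'$, then for every sufficiently large $m$ there is an $m$-forest $F$ with $a_F(T)>0=a_F(T')$.*

**Proof.** Suppose that $T$ and $T'$ are $\delta$-interleaved. For $t=i/m$, the structure map of $T$ factors as
$$T(t-s-\delta)\to T'(t-s)\to T'(t+s)\to T(t+s+\delta).$$
As $i$ varies, the images of the first set in the third form a subforest of $S_m(T',s)$ that maps onto $S_m(T,s+\delta)$. Since all sets are finite,
$$|S_m(T,s+\delta)|\le|S_m(T',s)|,\quad\text{with equality only if the two forests are isomorphic.}\tag{3}$$

Taking $T'=T$ shows that the size of $S_m(T,s)$ is nonincreasing in $s$, and that snapshots of equal size are isomorphic. This proves the first claim.

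If both $s-\delta$ and $s+\delta$ lie in $J_F(T)$, then applying (3) twice gives
$$|F|=|S_m(T,s+\delta)|\le|S_m(T',s)|\le|S_m(T,s-\delta)|=|F|,$$
so $s\in J_F(T')$. Hence $a_F(T')\ge a_F(T)-2\delta$, and the second claim follows by symmetry.

For the third, take a list $0=c_0<\dots<c_r=1$ that contains the critical values of both trees, and put $c_{r+1}:=2$. Then $T=T[A,c]$ and $T'=T[A',c]$ with $A\not\cong A'$. For large $m$, each interval $(c_j,c_{j+1})$ contains $[(i_j-1)/m,(i_j+1)/m]$ for some integer $i_j$. For every $s\le1/m$, the restriction of $S_m(T,s)$ to the levels $i_0,\dots,i_r$ is then $A$, while that of $S_m(T',s)$ is $A'$. So no $m$-forest has a positive lifetime in both trees. The lifetimes in $T$ sum to $1/m$, so one of them is positive. □

### 2.2. Stability through graph approximations

For each $m\ge1$, each nonempty $m$-forest $F$ and each $0\le i\le m$, draw a *weight* $\xi_{F,i}$ uniformly from $[0,1]$, all independently. The same weights are used for all trees and graphs. Let $\Lambda_{m,i}(t):=\max\{0,1-|mt-i|\}$. For a unit merge tree $T$ and $t\in[0,1]$, put
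$$\Psi_T(t):=t+\frac1{12}\sum_{m\ge1}\ \sum_{F}\frac{a_F(T)}{m^2|F|^2}\sum_{i=0}^m\xi_{F,i}\,\Lambda_{m,i}(t),\tag{4}$$
where $F$ ranges over the nonempty $m$-forests.

**Definition 2.2.** The *retimed centrality* of a tree or graph $Z$ is $\mathscr R_Z:=\Psi_{T_Z}\circ\mathscr C_Z$. We compare pairs of signatures through
$$\Delta(Z,Z'):=\max\big\{d_{\rm b}(\mathrm{Dgm}(\mathscr C_Z),\mathrm{Dgm}(\mathscr C_{Z'})),\ d_{\rm b}(\mathrm{Dgm}(\mathscr R_Z),\mathrm{Dgm}(\mathscr R_{Z'}))\big\}.$$

**Lemma 2.2.** *For all weights in $[0,1]$, the function $\Psi_T-\mathrm{id}$ is $\frac17$-Lipschitz, and $\|\Psi_T-\Psi_{T'}\|_\infty\le d_{\rm I}(T,T')$.*

**Proof.** The innermost sum in (4) takes values in $[0,1]$ and is $m$-Lipschitz. The lifetimes of the $m$-forests sum to $1/m$. Hence the series converges uniformly in $t$, $T$ and the weights, and the Lipschitz constant of $\Psi_T-\mathrm{id}$ is at most $\frac1{12}\sum_m m^{-2}<\frac17$.

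By Lemma 2.1, at most two $m$-forests of each size $k$ contribute to $\Psi_T-\Psi_{T'}$, and
$$\|\Psi_T-\Psi_{T'}\|_\infty\le\frac1{12}\sum_{m,k\ge1}\frac{4\,d_{\rm I}(T,T')}{m^2k^2}=\frac{\pi^4}{108}\,d_{\rm I}(T,T')\le d_{\rm I}(T,T').\qquad\square$$

We also need a variant of [20, Theorem 2.2] for merge trees. Its proof is short because we assume that both functions are Lipschitz.

**Lemma 2.3.** *Let $C$ be an $\epsilon$-correspondence between a metric tree $Z$ and a metric tree or graph $Z'$. Put $w:=0$ in the first case and $w:=w_{\max}$ in the second. Let $f$ and $f'$ be $\lambda$-Lipschitz functions on $Z$ and $Z'$ with $|f(z)-f'(z')|\le\epsilon_f$ for $(z,z')\in C$. Then their merge trees satisfy $d_{\rm I}\le\epsilon_f+\lambda(\epsilon+w)$.*

**Proof.** Let $\eta>0$ and $\delta:=\epsilon_f+\lambda(\epsilon+w+\eta)$. Two points in one component of $\{f\le t\}$ are joined by a sequence of points of that set with steps of length at most $w+\eta$. Choose any partners under $C$ for these points. Consecutive partners are at distance at most $\epsilon+w+\eta$ and lie in $\{f'\le t+\epsilon_f\}$, so shortest paths between them lie in $\{f'\le t+\delta\}$.

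Sending the component of a point to the component of any of its partners is therefore well-defined. The same argument applies from $Z'$ to $Z$, and the two families of maps form a $\delta$-interleaving. □

In particular, the diagram of every stable centrality is Lipschitz on $\mathcal T$.

**Theorem 2.1.** *For every choice of weights, $\mathscr R$ is a stable centrality, and $\Delta(X,Y)\le5d_{\rm GH}(X,Y)$ for $X,Y\in\mathcal T$. If there is an $\epsilon$-correspondence between a metric tree $X$ and a graph $G$, with $\epsilon\le\mathrm{rad}(X)/4$, then*
$$\Delta(X,G)\le\frac{9\epsilon+5w_{\max}}{\mathrm{rad}(X)}.$$

**Proof.** By Lemma 2.2, $\Psi_T$ is strictly increasing and $\frac87$-Lipschitz. Thus $\mathrm{Dgm}(\mathscr R_Z)$ is obtained by applying $\Psi_{T_Z}$ to the finite coordinates of $\mathrm{Dgm}(\mathscr C_Z)$. Transporting an optimal matching gives
$$\Delta(Z,Z')\le\big(\tfrac87+1\big)\,d_{\rm I}(T_Z,T_{Z'}).\tag{5}$$

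An $\epsilon$-correspondence changes eccentricities by at most $\epsilon$. For $X,Y\in\mathcal T$, Lemma 2.3 therefore gives $d_{\rm I}(T_X,T_Y)\le2\epsilon$. So $|\mathscr R_X(x)-\mathscr R_Y(y)|\le\frac87\epsilon+2\epsilon$ for corresponding points, and $\Delta(X,Y)\le5\epsilon$ by (5).

For the graph, rescale both spaces so that $\mathrm{rad}(X)=1$. Then $\mathcal E_G^{\max}$ and $\mathcal E_G^{\min}$ are within $\epsilon$ of 2 and 1, respectively. Hence $\mathscr C_G$ is well-defined and 2-Lipschitz. Moreover,
$$\mathcal E_G=(1-\mathscr C_G)\,\mathcal E_G^{\max}+\mathscr C_G\,\mathcal E_G^{\min}$$
is within $\epsilon$ of $2-\mathscr C_G$. Since $\mathcal E_X=2-\mathscr C_X$, the normalized centralities of corresponding points differ by at most $2\epsilon$. Lemma 2.3 gives $d_{\rm I}(T_X,T_G)\le4\epsilon+2w_{\max}$, and we conclude by (5). □

**Remark 2.1.** The function $\mathscr R_G$ can be computed to accuracy $\eta$ in time polynomial in $|V(G)|$ and $1/\eta$. The terms of (4) with $m>M$ sum to at most $M^{-2}$. For fixed $m$, the snapshot only changes when some $i/m\pm s$ passes a critical value, which happens for $O(|V(G)|)$ values of $s\le1/m$. Each snapshot has size $O(m|V(G)|)$, and has a canonical form that is computable in polynomial time [2]. Its weights are drawn and stored the first time it is met.

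### 2.3. A completeness result for metric trees

The next lemma justifies our count of parameters and equations.

**Lemma 2.4.** *Let $U\subseteq\mathbb R^q$ be locally compact, and let $r\ge q$. Suppose that the following data are Lipschitz in $c\in U$ and do not depend on the weights:*

- *unit merge trees $T_c\not\cong T'_c$;*
- *numbers $t_j(c),t'_j(c)\in[0,1]$ and $b_j(c)\in\mathbb R$ for $0\le j\le r$, where $t_0(c),\dots,t_r(c)$ are distinct.*

*Then almost surely no $c\in U$ satisfies*
$$\Psi_{T_c}(t_j(c))-\Psi_{T'_c}(t'_j(c))=b_j(c)\qquad\text{for all }0\le j\le r.\tag{6}$$

**Proof.** Fix $c^*\in U$. Choose $m$ so large that the $t_j(c^*)$ are more than $2/m$ apart, and that Lemma 2.1 provides an $m$-forest $F$ with $a_F(T_{c^*})>0=a_F(T'_{c^*})$. For each $k$, choose $i_k$ with $\Lambda_{m,i_k}(t_k(c^*))>0$. Then $\Lambda_{m,i_k}(t_j(c^*))=0$ for $j\ne k$. In particular, the $i_k$ are distinct.

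Fix all weights other than $\zeta:=(\xi_{F,i_0},\dots,\xi_{F,i_r})$. The system (6) becomes $M(c)\zeta=\beta(c)$, where
$$M(c)_{jk}=\frac{a_F(T_c)\,\Lambda_{m,i_k}(t_j(c))-a_F(T'_c)\,\Lambda_{m,i_k}(t'_j(c))}{12m^2|F|^2}.$$
The matrix $M$ is Lipschitz in $c$ by Lemma 2.1. So is the vector $\beta$, by Lemma 2.2 applied with $\zeta=0$.

The matrix $M(c^*)$ is diagonal and invertible. Hence $M$ is invertible on a compact neighborhood $Q$ of $c^*$ in $U$, which does not depend on the weights. If (6) has a solution in $Q$, then $\zeta$ lies in the image of $Q\subseteq\mathbb R^q$ under the Lipschitz map $M^{-1}\beta$. This image is a null set in $\mathbb R^{r+1}$.

The event that (6) has a solution in $Q$ is closed in the product topology, because $Q$ is compact and (4) converges uniformly. By Fubini's theorem it has probability zero. Countably many such neighborhoods cover $U$. □

**Theorem 2.2.** *Let $f$ be a stable function that is nondecreasing from the leaves to the center, let $\kappa>0$, and consider the stable centrality $g:=f+\kappa\mathscr R$. For example, $g=\mathscr R$.*

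1. *Almost surely, the map $X\mapsto(\mathrm{Dgm}(\mathscr C_X),\mathrm{Dgm}(g_X))$ is injective on all of $\mathcal T$.*
2. *For each fixed $Y\in\mathcal T$, almost surely no other $X\in\mathcal T$ satisfies $\mathrm{Dgm}(g_X)=\mathrm{Dgm}(g_Y)$.*

**Proof.** Suppose that $X\ne Y$ have the same pair of diagrams. The first diagram gives them the same critical values $0=c_0<\dots<c_r=1$. So $X=X[A,c]$ and $Y=X[A',c]$ with $A\not\cong A'$.

For each $j$, choose a node $v_j$ of $X$ of height $c_j$. The number $g_X(v_j)$ is a coordinate of the second diagram, so it equals $g_Y(v'_j)$ for some node $v'_j$ of $Y$, say of height $c_{\pi(j)}$. That is,
$$\Psi_{T[A,c]}(c_j)-\Psi_{T[A',c]}(c_{\pi(j)})=\frac{f_{X[A',c]}(v'_j)-f_{X[A,c]}(v_j)}{\kappa}\qquad(0\le j\le r).$$

There are countably many choices for $A$, $A'$ and the nodes. Fix one, and let $(c_1,\dots,c_{r-1})$ vary over the increasing sequences in $(0,1)$. The two merge trees remain nonisomorphic, and they are Lipschitz in $c$ by (2). The right-hand sides are Lipschitz in $c$ because $f$ is stable. By Lemma 2.4, the system almost surely has no solution. This proves the first claim.

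For the second, we keep $Y$ constant and only let $X=X[A,c]$ vary. We omit the parameter $c$, if there is one, for which $X[A,c]=Y$. Equality of the diagrams again gives $r+1$ equations $g_X(v_j)=g_Y(v'_j)$ in $r-1$ parameters, for one of countably many choices of $A$ and the nodes. Lemma 2.4 applies with $T'_c=T_Y$. □

**Remark 2.2.** The diagram of $-\mathcal E_X$ determines both $\mathrm{rad}(X)$ and $\mathrm{Dgm}(\mathscr C_X)$. Using it as the first diagram therefore determines the scale as well.

**Remark 2.3.** Almost surely, the diagrams of $\mathscr C_G$ and $\mathscr R_G$ also determine the merge tree $T_G$ of every graph with nonconstant eccentricity. Indeed, suppose that $T[A,c]\not\cong T[A',c]$ give the same pair. Since $\Psi$ is increasing, $\Psi_{T[A,c]}(c_j)=\Psi_{T[A',c]}(c_j)$ for $0\le j\le r$. These are $r+1$ equations in the $r$ parameters $0<c_1<\dots<c_r\le1$, so Lemma 2.4 applies.

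We now show that trees with close signatures are close. The tree $Y$ below may have any number of leaves.

**Theorem 2.3.** *Almost surely, every $X\in\mathcal T$ has a threshold $\eta_X>0$ such that for all $Y\in\mathcal T$ with $\Delta(X,Y)<\eta_X$,*
$$d_{\rm GH}(X,Y)\le8\,\Delta(X,Y).$$

**Proof.** Fix weights for which Theorem 2.2(1) holds with $g=\mathscr R$, so that $\Delta$ is a metric on $\mathcal T$. Let $X$ have $n$ leaves and critical values $c_0<\dots<c_r$. The trees in $\mathcal T_n$ whose critical values are among the $c_j$ form a finite set $\mathcal N$. Choose $\eta_X$ such that $2\eta_X<\min_j(c_{j+1}-c_j)$, and such that $41\eta_X<\Delta(X,X')$ for all $X'\in\mathcal N\setminus\{X\}$. Let $\delta:=\Delta(X,Y)<\eta_X$.

The elder rule, with ties broken arbitrarily, splits $Y$ into ascending paths, one for each point $(b,d)$ of $\mathrm{Dgm}(\mathscr C_Y)$. Each path with $d<\infty$ ends on a path whose interval contains $[b,d]$. The paths with $d-b>2\delta$ thus form a subtree $Y'$. It contains the paths of $(0,\infty)$ and $(0,1)$, so it has radius 1 and the same center. Each component of $Y\setminus Y'$ lies within $2\delta$ of its point of attachment, whence $d_{\rm GH}(Y,Y')\le4\delta$.

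An optimal matching pairs the points with $d-b>2\delta$ with points of $\mathrm{Dgm}(\mathscr C_X)$. So $Y'$ has at most $n$ leaves, and the height of each of its nodes is within $\delta$ of some $c_j$.

Let $\theta:[0,1]\to[0,1]$ send all points within $\delta$ of $c_j$ to $c_j$, and be linear in between. It is nondecreasing and moves points by at most $\delta$. Replacing each height $t$ in $Y'$ by $\theta(t)$, and contracting segments of length zero, gives a tree $Y''\in\mathcal N$. By (1), $d_{\rm GH}(Y',Y'')\le4\delta$.

Thus $d_{\rm GH}(Y,Y'')\le8\delta$. Theorem 2.1 gives $\Delta(X,Y'')\le\delta+40\delta$, which forces $Y''=X$. □

## 3. Lower bounds for complete signatures

A tree in $\mathcal T_n$ has at most $2n-4$ free parameters, and a diagram with $n$ points has $2n-1$ finite coordinates. Together with Theorem 2.2(2), this might suggest that one well-chosen centrality is enough. In this section we show that it is not, because exchanging two subtrees of the same combinatorial shape twists the space of trees. We describe the obstruction in Section 3.1, and apply it in Section 3.2.

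### 3.1. Twisted families of trees

A *planted tree* is a combinatorial tree without vertices of degree two, with edge lengths in $[1,2]$ and a distinguished leaf, the *root*. The other leaves are its *tips*, and the edge at the root is its *stem*. Planted trees are considered up to isomorphisms that preserve the root and the lengths. The *join* $P*Q$ is obtained by identifying the roots of $P$ and $Q$, and attaching a new stem of length 1 there. It determines the unordered pair $\{P,Q\}$.

All cohomology has coefficients in $\mathbb Z/2$, and we omit pullbacks from the notation. For a Euclidean vector bundle $E\to B$ of rank $D$, let $w(E)$ be its total Stiefel–Whitney class, and put $\bar w(E):=w(E)^{-1}$. Let $L$ be the tautological line bundle over the projective bundle $\mathbb P(E)$, and put $u:=w_1(L)$. The projective bundle theorem [14] states that $H^*(\mathbb P(E))$ is a free $H^*(B)$-module with basis $1,u,\dots,u^{D-1}$, and that
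$$\sum_{i=0}^Dw_i(E)\,u^{D-i}=0.\tag{7}$$

**Definition 3.1.** A *family* consists of a Euclidean vector bundle $E$ over a closed manifold and a map $\tau$ from $E$ to the planted trees of one combinatorial shape. The map must be injective on each fiber, and locally given by continuous edge lengths. The *index* of the family is $\operatorname{rank}E+\max\{j:\bar w_j(E)\ne0\}$.

**Lemma 3.1.** *Suppose that there is a family of index $\nu$ whose trees are joins with at most $n-1$ tips. If $\Phi:\mathcal T_n\to\mathbb R^e$ is continuous and injective, then $e\ge\nu$.*

**Proof.** Lengthen the stem of $\tau(v)$ to 3 and rescale to radius 1, obtaining $\hat\tau(v)\in\mathcal T_n$. The stem is now the unique longest edge, which identifies both the root and the original scale. So $\hat\tau$ is continuous and injective on fibers.

The map $\sigma(v):=\Phi(\hat\tau(v))-\Phi(\hat\tau(-v))$ is therefore odd and nowhere zero on the unit sphere bundle of $E$. Hence $[v]\mapsto\sigma(v)\otimes v$ is a nowhere zero section of $L^{\oplus e}$, and $u^e=w_e(L^{\oplus e})=0$.

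Let $s_j\in H^j(B)$ be the coefficient of $u^{D-1}$ when $u^{D-1+j}$ is written in the above basis. Then $s_0=1$, and $s_j=0$ for negative $j$. Multiplying (7) by $u^{j-1}$ gives $\sum_iw_i(E)s_{j-i}=0$ for $j\ge1$, so $s_j=\bar w_j(E)$. Thus $u^{\nu-1}\ne0$, and $e\ge\nu$. □

**Lemma 3.2.** *For all integers $a,k\ge0$ there is a family with $2^{a+k}+2^k$ tips and index $4\cdot2^{a+k}-2^{a+1}+1$. If $k\ge1$, its trees are joins.*

**Proof.** A binary planted tree with $2^a+1$ tips has $N:=2^{a+1}+1$ edges. Let their lengths vary over $N$ disjoint open subintervals of $[1,2]$. This gives a family over a point, with $E_0=\mathbb R^N$.

We now *double* a family $(E,\tau)$. Over $\mathbb P(E)$, take the bundle $E\oplus(E\otimes L)$. An element of its fiber over the line spanned by a unit vector $v$ has the form $(x,y\otimes v)$, where $x$, $y$ and $v$ lie in one fiber of $E$. With $\rho(z):=z/(1+|z|)$, we assign to it the tree
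$$\tau\big(v+\rho(x+y)\big)*\tau\big(-v+\rho(x-y)\big).$$
Replacing $(v,y)$ by $(-v,-y)$ exchanges the two factors, so this is well-defined and continuous. For fixed $v$, the tree determines the unordered pair of arguments of $\tau$. These lie in the disjoint open unit balls around $v$ and $-v$, so they determine $x+y$ and $x-y$. We thus obtain a family with twice as many tips.

Double $k$ times. Let $L_i$ be the tautological bundle used in step $i$, and put $u_i:=w_1(L_i)$. The resulting bundle is $E_k=R_k^{\oplus N}$, where $R_0$ is the trivial line bundle and $R_k=R_{k-1}\oplus(R_{k-1}\otimes L_k)$. So $R_k$ is a sum of $2^k$ line bundles, with first Stiefel–Whitney classes $u_I:=\sum_{i\in I}u_i$ for $I\subseteq\{1,\dots,k\}$. Put
$$p_k(t):=\prod_I(t+u_I),\qquad V_k:=p_{k-1}(u_k),\qquad W_k:=p_k(1)=w(R_k).$$
The polynomial $p_0(t)=t$ is additive. If $p_{k-1}$ is additive, then so is
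$$p_k(t)=p_{k-1}(t)\,p_{k-1}(t+u_k)=p_{k-1}(t)^2+V_k\,p_{k-1}(t).$$
Hence $W_k=W_{k-1}(W_{k-1}+V_k)$ for all $k\ge1$. Moreover, relation (7) for $E_{k-1}$ reads $V_k^N=0$.

The number $K:=2N-2$ is a power of two, and $K\ge N$. Starting from $W_0=1$, we get by induction
$$W_k^K=W_{k-1}^K\,(W_{k-1}^K+V_k^K)=1.$$
It follows that $\bar w(E_k)=W_k^{-N}=W_k^{N-2}$.

The class $V_i$ has degree $2^{i-1}$. By the recursion, $W_k$ has no terms above degree $2^k-1$, and its term of that degree is $V_1\cdots V_k$. So $\bar w(E_k)$ has no terms above degree $(N-2)(2^k-1)$, and its term of that degree is $(V_1\cdots V_k)^{N-2}$.

This term is nonzero, by induction on $k$. Indeed, $V_k^{N-2}$ is a monic polynomial in $u_k$ of degree $(N-2)2^{k-1}<\operatorname{rank}E_{k-1}$. By the projective bundle theorem, its product with a nonzero class from the base of $E_{k-1}$ is nonzero.

The index is therefore $N2^k+(N-2)(2^k-1)=4\cdot2^{a+k}-2^{a+1}+1$. □

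### 3.2. The size of a complete signature

**Theorem 3.1.** *For $n\ge2$, let $e(n)$ be the least $e$ for which there is a continuous injective map $\mathcal T_n\to\mathbb R^e$. Then*
$$4n-26\sqrt n\le e(n)\le4n-2.$$
*Moreover, $e(11)\ge25$.*

**Proof.** For $a=2$ and $k=1$, Lemma 3.2 gives a family with 10 tips and index 25. So $e(11)\ge25$ by Lemma 3.1.

For the general lower bound, we may assume $n\ge43$, as it is vacuous otherwise. Two families with different numbers of tips can be combined by joining their trees over the product of the two bundles. The numbers of tips tell the factors apart, so the result is again a family. Its index is the sum of the two indices, by the Whitney product and Künneth formulas.

Let $q:=\lfloor n-1-3.5\sqrt n\rfloor\ge4$, with binary expansion $q=\sum_{p\in P}2^p$. For each $p\in P$, take the family of Lemma 3.2 with $a=\lceil p/2\rceil$ and $k=\lfloor p/2\rfloor$. It has at most $2^p+2^{p/2}$ tips, and index at least $4\cdot2^p-2\sqrt2\cdot2^{p/2}$. Combine these families in decreasing order of $p$, so that each new factor has fewer tips than the family built so far.

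We have $\sum_{p\in P}2^{p/2}<3.5\sqrt n$. The resulting trees are therefore joins with at most $n-1$ tips, and the index is at least
$$4q-10\sqrt n\ge4n-8-24\sqrt n\ge4n-26\sqrt n.$$
Lemma 3.1 gives the lower bound.

For the upper bound, we encode diagrams with at most $p$ points in $\mathbb R^{2p-1}$. Send each finite point $(b,d)$ to the nonzero complex number $(d-b)\exp(\mathrm i\arctan b)$, which determines it. Pad this list with zeros to length $p-1$. Record the coefficients of the monic polynomial with these roots, together with the birth time of the infinite point. This encoding is injective. It is continuous for the bottleneck distance, as points near the diagonal give roots near zero. Applying it with $p=n$ to the two diagrams of Theorem 2.2 gives $e(n)\le4n-2$. □

**Corollary 3.1.** *Let $X\mapsto(\mathcal D_1(X),\dots,\mathcal D_h(X))$ be continuous and injective on $\mathcal T_n$, where each $\mathcal D_i(X)$ is a diagram with at most $p_i$ points, exactly one of which is infinite. Then*
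$$p_1+\dots+p_h\ge2n-13\sqrt n.$$
*For $n=11$, the sum is at least 13. In particular, no stable centrality distinguishes all trees in $\mathcal T_{11}$, and the least number of stable centralities whose diagrams determine every tree in $\mathcal T$ is two.*

**Proof.** The encoding above gives $\sum_i(2p_i-1)\ge e(n)$, which yields both bounds. The diagram of a stable centrality is continuous by Lemma 2.3, and has at most 11 points on $\mathcal T_{11}$. Two stable centralities suffice by Theorem 2.2. □

**Remark 3.1.** A complete signature also cannot be assembled from centralities as simple as $\mathscr C$. Say that $f$ has *order $k$* if $f_X(x)$ only depends on the set of distance matrices of the tuples $(x,x_1,\dots,x_k)$ in $X$. On $\mathcal T$, the normalized centrality has order 1.

If $a,b\ge k+1$, then any $k+1$ points of $H_{a,b}$ lie in a copy of $H_{k+1,k+1}$, whose isometries act transitively on the points of each height. A centrality of order $k$ is thus the same increasing function of the height on all these trees. So $H_{k+1,k+3}$ and $H_{k+2,k+2}$ have the same diagram for *every* centrality of order $k$. This is why (4) involves forests of unbounded size.

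## 4. Discussion and conclusion

The information that the normalized centrality signature loses fits into one more diagram of the same size, with the same kind of guarantee through graph approximations. Two bottleneck distances then define a metric on finite metric trees up to scale. The second diagram alone almost surely identifies any tree fixed in advance. Yet for every choice of weights it confuses some pair of trees, as does every other stable centrality.

Our results are theoretical and have three limitations. The weights are random, and we give no explicit choice that works. We have no estimate for the threshold $\eta_X$, which may be very small since (4) strongly discounts large forests. Finally, although the signatures can be approximated in polynomial time, we have no efficient procedure to recover a tree from them.

It remains open whether a second function with a direct geometric meaning can be complete, and whether two diagrams also suffice for compact real trees with infinitely many leaves.
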